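# Frequent Tasks Forecast Rare Ones: The Minimax Regret of Cost-Aware Bandits with Evolving Workers and Many Task Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsensing platform spends a fixed budget on workers whose quality improves with practice. With one task type, worst-case regret is linear, because the beginning of a learning curve does not reveal the rest. We study the problem with many task types, left open by Huang, Liu and Xu. Experience is counted separately for each type, related types have similar curves, and all types draw on one budget. We determine the minimax regret for every number of workers, every vector of arrival frequencies and every similarity metric, up to logarithmic factors and a square-root sampling term. The curves need only be nondecreasing, and the algorithm runs in polynomial time. For a fixed pool of workers, sublinear regret is possible exactly when almost every task has a similar type that arrives much more often. We also show that unequal costs increase the minimax regret by a polynomial factor on some frequency vectors, even when the costs are known.

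## 1 Introduction

Mobile crowdsensing platforms assign a stream of small tasks to a pool of workers under a limited budget. Workers improve with repetition, so an assignment is also an investment in training. Huang, Liu and Xu [1] model this by a budgeted bandit whose rewards rise and then level off. Their analysis covers one task type, and their bound contains the workers' convergence times as additive terms. They propose an extension with separate experience for each (worker, type) pair. They ask how regret depends on the number and arrival frequencies of the types, and what can be gained by sharing information between related types.

The difficulty is that a type may supply no more tasks than a worker needs to master it. A bound that charges for convergence is then vacuous. For a single type this cannot be repaired: even noiseless concave curves force linear regret [3], [4].

In this paper we show that unequal frequencies remove the obstruction. A worker placed on a frequent type quickly traverses the whole stretch of curve that matters for a similar rare type. The platform can then choose the rare type's worker before much of that type's workload has been used.

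Let $p_m$ be the frequency of type $m$, and let there be $K$ workers and budget $B$. Roughly, let $e_m(\tau)$ be the distance from $m$ within which the first $\tau$-fraction of the campaign supplies $K$ trial runs, each as long as the entire workload of $m$. Define

$$\Gamma=\min_{\tau\in[0,1]}\sum_m p_m\big(\tau+e_m(\tau)\big),\qquad \Gamma_1=\sum_m p_m\min_{\tau\in[0,1]}\big(\tau+e_m(\tau)\big).\tag{1}$$

Our contributions are the following.

- **Minimax regret.** Up to logarithmic factors and an additive $\sum_m\sqrt{p_mB}$, the minimax regret is $B\Gamma$ for general costs and $B\Gamma_1$ for unit costs (Theorems 1 and 2). Unequal costs thus exchange the minimum and the sum.
- **Learnability.** We give a necessary and sufficient condition for sublinear regret. It is the same for arbitrary nondecreasing curves with noise and unknown costs as for noiseless piecewise-linear curves with unit costs (Theorem 3).
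- **Number and frequencies of types.** Equal frequencies force linear regret, even if all types have identical curves. With $M$ types, the smallest possible coefficient of $B$ has order $\sqrt{K/M}$. Sublinear regret therefore requires a growing number of types. For a Zipf example, the minimax regret is $\tilde\Theta(B^{5/6})$ with unit costs and $\tilde\Theta(B^{11/12})$ with general costs (Section 6).

## 2 Related Work

**Worker recruitment:** The closest work is [1], which builds on the increasing-then-converging model of [9]. Bandit assignment of heterogeneous crowdsourcing tasks is studied in [10], for workers of fixed reliability. We use the multi-type model of [1] but none of its theorems.

**Rising bandits:** For one type and unit costs, a single arm is optimal offline [2]. Worst-case regret is linear, and sublinear bounds have been obtained by restricting the increments [3], [4] or assuming linear curves [5]. For concave curves and long horizons, the optimal competitive ratio is $\Theta(\sqrt K)$ [6], [7]. In [8], complete curves from earlier problems are used offline to tune an algorithm. Here all curves must be observed online, from the same budget. Our hard instances start from a device used in [3], [6]: curves that agree initially and separate later.

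**Bandits with knapsacks:** Budgeted exploration is treated in general in [11], and similarity metrics on contexts in [12]. For stationary rewards, [13] and [14] show that the right action for one task type depends on the whole task distribution. In particular, maximizing the reward-to-cost ratio type by type is suboptimal [14]. We show that with learning curves this coupling changes the minimax rate.

**Borrowed tools:** Our harmonic trial lengths resemble those of Successive Rejects [15]. Lemma 3 uses the random partition of [16]. Lemma 6 uses moment matching [17], with priors supported on squares as in the dual polynomial for OR [18].

## 3 System Model

**Online Worker Recruitment:** There are $K\ge2$ workers, $M$ task types and an integer budget $B$. In each round one task arrives, with its type drawn independently from a known distribution $p$. The platform sees the type and assigns the task to one worker. Let $N_m(t)$ count type-$m$ arrivals in the first $t$ rounds, and put $n_m=p_mB$. We assume $n_m\ge1$ for all $m$, so $M\le B$.

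**Reward and Cost Feedback:** The $n$-th type-$m$ task performed by worker $i$ returns a reward and a cost in $[0,1]$. Their unknown means are $\mu_{im}(n)$ and $c_{im}\in[c_{\min},1]$, where $c_{\min}\in(0,1/2]$ is a known constant. These pairs are independent across $(i,m,n)$ and independent of the arrivals.

Each curve $\mu_{im}$ is nondecreasing. We call it a *ramp* if it rises linearly and then stays constant, as in [1]. Let $F_{im}(n)=\sum_{u\le n}\mu_{im}(u)$, interpolated linearly. This function is convex, nondecreasing and 1-Lipschitz, and it vanishes at zero.

**Related Types:** The platform knows a pseudometric $D$ such that, for all $i,m,l,n$,

$$|\mu_{im}(n)-\mu_{il}(n)|\le D(m,l),\qquad |c_{im}-c_{il}|\le D(m,l).\tag{2}$$

Full sharing is $D\equiv0$. No sharing is $D(m,l)=1$ for $m\ne l$. Experience itself does not transfer between types.

**Budget and Objective:** The platform collects the rewards of all rounds whose cumulative cost is at most $B$. The benchmark knows the curves, the mean costs and the arrival sequence:

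$$R^*(B)=\mathbb E\max\Big\{\sum_{i,m}F_{im}(q_{im}):\ \sum_iq_{im}=N_m(T)\ \ \forall m,\ \ \sum_{i,m}c_{im}q_{im}\le B\Big\}.$$

The maximum is over nonnegative integers $T$ and $q_{im}$. For $M=1$ this is the benchmark of [1]. Regret is $R^*(B)$ minus the platform's expected reward.

Let $\mathcal R$ be the minimax regret of randomized policies for given $K,B,p,D$. Let $\mathcal R_1$ be the same quantity when all costs equal one. In that case, convexity gives $R^*(B)=\sum_m\mathbb E\max_iF_{im}(N_m(B))$.

**Forecast Radius:** For $\tau\in[0,1]$, let $e_m(\tau)$ be the least $r\in[0,1]$ such that

$$\sum_{l:\,D(m,l)\le r}\Big\lfloor\frac{\tau p_l}{p_m}\Big\rfloor\ge K.\tag{3}$$

Set $e_m(\tau)=1$ if there is no such $r$. This is a nonincreasing, right-continuous step function, so the minima in (1) are attained.

Put $\gamma_m=\min_\tau(\tau+e_m(\tau))\in(0,1]$ and $\bar e=\sum_mp_me_m$. The definitions and monotonicity give

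$$e_m(\gamma_m)\le\gamma_m,\qquad \bar e(\Gamma)\le\Gamma,\qquad \bar e(\Gamma/2)\ge\Gamma/2,\qquad e_m(\tau)\ge\tau\ \text{ for }\tau\le\gamma_m/2.\tag{4}$$

Also $e_m(\tau)\le\gamma_m/\tau$, as one sees by treating $\tau\ge\gamma_m$ and $\tau<\gamma_m$ separately. Taking $\tau=\sqrt{\Gamma_1}$ yields

$$\Gamma_1\le\Gamma\le2\sqrt{\Gamma_1}.\tag{5}$$

**Notation:** Write $p(A)=\sum_{m\in A}p_m$ and

$$S=\sum_m\sqrt{n_m}\in[\sqrt B,\sqrt{MB}],\qquad H=\sum_{j=1}^K\frac1j,\qquad L=\lceil\log_2(KB^2)\rceil.$$

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants depending only on $c_{\min}$. The symbol $\tilde\Theta$ also hides powers of $L$. We use the Chernoff bounds for a binomial variable $X$:

$$\mathbb P\big(X\le(1-\epsilon)\mathbb EX\big)\le e^{-\epsilon^2\mathbb EX/2},\qquad \mathbb P(X\ge u)\le2^{-u}\ \text{ for }u\ge6\,\mathbb EX.\tag{6}$$

A *plan* $\pi:[M]\to[K]$ assigns one worker to each type. Its mean cost, horizon and value are

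$$c(\pi)=\sum_mp_mc_{\pi(m)m},\qquad T_\pi=B/c(\pi),\qquad V(\pi)=\sum_mF_{\pi(m)m}(p_mT_\pi).$$

**Lemma 1 (Structure of the offline optimum).** $R^*(B)\le\max_\pi V(\pi)+O(S)$.

*Proof.* Let $Z=\sum_m\max_{T\le B/c_{\min}}|N_m(T)-p_mT|$. Doob's inequality gives $\mathbb EZ\lesssim S$.

Take a feasible $(q,T)$ with $T>0$. There is a real vector $x\ge0$ with $\sum_ix_{im}=p_mT$ and $\|x-q\|_1\le Z$. Its cost is at most $B+Z$. If necessary, scale $x$ down until its cost is $B$, which removes at most $Z/c_{\min}$ of its mass. Now $\sum_ix_{im}=p_mT'$ for some $T'>0$, and the objective has fallen by $O(Z)$.

Draw a plan by taking $\pi(m)=i$ with probability $x_{im}/(p_mT')$. Put $x^\pi_{im}=p_mT_\pi\mathbf 1\{\pi(m)=i\}$. Then

$$x=\mathbb E\big[(T'/T_\pi)\,x^\pi\big],\qquad \mathbb E[T'/T_\pi]=\frac1B\sum_{i,m}c_{im}x_{im}\le1.$$

So $x$ is a convex combination of $0$ and the vectors $x^\pi$. By convexity, its objective is at most $\max_\pi V(\pi)$. ∎

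**Remark:** This extends the single-worker optimum of [1], [2] to many types. The error does not involve convergence times.

## 4 Algorithm Design

### 4.1 Overview of Scout-then-Commit

Each type begins in *trial mode*, where it gives runs of different lengths to different workers. The runs serve as forecasts for similar, rarer types. Each type later commits to one worker. With general costs, all types commit together. With unit costs, each has its own commitment time.

### 4.2 The Algorithm

Set

$$d_m=\lceil n_m/c_{\min}\rceil,\qquad \lambda=\lceil2\ln(2K/\Gamma_1)\rceil,\qquad t(\tau)=\lceil4\lambda H\tau B/c_{\min}\rceil.$$

**Harmonic trials.** Each type independently ranks the workers uniformly at random. In trial mode, it gives each arriving task to the rank $j$ minimizing $j(u_j+1)$, where $u_j$ is that worker's experience on this type. Ties are broken by rank. Thus the pairs (rank $j$, task number $n$) are served in order of $jn$. At most $Hx$ pairs have $jn\le x$, so all of them are served once the type has had at least $Hx$ trial tasks.

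**Forecasts.** For each $(i,m)$, take the type nearest to $m$ on which worker $i$ has performed at least $d_m$ trial tasks, breaking ties by index. Let $\hat F_{im}$ interpolate the partial sums of the first $d_m$ rewards of that run. Let $\hat c_{im}$ be the average of its first $d_m$ costs, clipped to $[c_{\min},1]$. If there is no such run, put $\hat F_{im}=0$ and $\hat c_{im}=1$. Define $\hat c(\pi)$, $\hat T_\pi$ and $\hat V(\pi)$ from these forecasts.

**Planning.** For each integer $T\le B/c_{\min}$, maximize $\sum_m\hat F_{\pi(m)m}(p_mT)$ subject to $T\hat c(\pi)\le B$. Round each summand down to a multiple of $1/M$. The resulting multiple-choice knapsack is solved by a dynamic program that stores the least cost for each total value. The best plan over all $T$ maximizes $\hat V$ to within $2$, in time polynomial in $K,M,B$.

> **Algorithm 1: Scout-then-Commit**
>
> *General costs.* Keep all types in trial mode for $t(\Gamma)$ rounds. Form the forecasts and compute a plan $\hat\pi$. Follow it until the budget is spent.
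>
> *Unit costs.* Keep type $m$ in trial mode for the first $t(2\gamma_m)$ rounds. Then form its forecasts and give all its later tasks to a worker maximizing $\hat F_{im}(n_m)$.

## 5 Regret Analysis

### 5.1 Upper Bounds

For the analysis, let the process continue after the budget is spent. Let $\delta_m(t)$ be the least $r\le1$ such that, by round $t$, each worker has performed $d_m$ trial tasks on some type within distance $r$ of $m$. Set $\delta_m(t)=1$ if there is no such $r$. Call $l$ a *$\tau$-scout* of $m$ if $D(m,l)\le e_m(\tau)$ and $\tau p_l\ge p_m$.

**Lemma 2.** If all $\tau$-scouts of $m$ are in trial mode for the first $t(\tau)$ rounds, then $\delta_m(t(\tau))\le e_m(\tau)$ with probability at least $1-\Gamma_1$.

*Proof.* We may assume $e_m(\tau)<1$. By (3), we can choose at most $K$ scouts whose numbers $x_l=\lfloor\tau p_l/p_m\rfloor\ge1$ sum to at least $K$.

Since $2\le d_m\le2n_m/c_{\min}$, the expected number of arrivals of scout $l$ is at least $2\lambda Hx_ld_m\ge4\lambda$. By (6), it has at least $\lambda Hx_ld_m$ arrivals, except with probability $e^{-\lambda/2}$. Its first $\min(K,\lambda x_l)$ ranks then receive at least $d_m$ tasks each.

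A given worker misses these ranks on every chosen scout with probability $\prod_l(1-\lambda x_l/K)_+\le e^{-\lambda}$. The total failure probability is at most $2Ke^{-\lambda/2}\le\Gamma_1$. ∎

**Theorem 1.** With general costs, the regret of Algorithm 1 is

$$O\big(B\Gamma\log^2(2K/\Gamma)+S\sqrt{\log 2K}\big).$$

With unit costs, the same bound holds with $\Gamma_1$ in place of $\Gamma$.

**Remark:** No concavity, parametric form or bound on convergence time is assumed.

*Proof.* For forecasts formed at a deterministic round $t$, put

$$\mathrm{err}_m=\max_i\Big\{\sup_{x\le d_m}|\hat F_{im}(x)-F_{im}(x)|+n_m|\hat c_{im}-c_{im}|\Big\}.$$

The runs used depend only on arrivals and rankings, so conditionally their noise is independent and centered. By (2), the bias is at most $\delta_m(t)$ per task. Hoeffding's maximal inequality and a union bound over workers give

$$\mathbb E\,\mathrm{err}_m\lesssim n_m\,\mathbb E\delta_m(t)+\sqrt{n_m\log2K}.\tag{7}$$

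**General costs.** Let $t=t(\Gamma)$. By (5), $t\lesssim1+B\Gamma\log^2(2K/\Gamma)$. If $t\ge B$, the claim follows from $R^*(B)\le B/c_{\min}$. Assume $t<B$.

Lemma 2, (4), (5) and (7) give

$$\sum_m\mathbb E\,\mathrm{err}_m\lesssim B\Gamma+S\sqrt{\log2K}.$$

For every plan, $|\hat T_\pi-T_\pi|\le c_{\min}^{-2}\sum_m\mathrm{err}_m$ and $p_m\hat T_\pi\le d_m$. Hence $|\hat V(\pi)-V(\pi)|\lesssim\sum_m\mathrm{err}_m$, and so

$$\max_\pi V(\pi)-V(\hat\pi)\lesssim1+\sum_m\mathrm{err}_m.$$

Condition on the first $t$ rounds and consider the next $T=\lfloor T_{\hat\pi}\rfloor$. Earlier experience can only raise mean rewards. By Jensen's inequality, these rounds have expected reward at least $V(\hat\pi)-1$.

The first $u$ of them cost $u\,c(\hat\pi)+W_u$, where $W_u$ is a martingale with increments bounded by one. Thus $W^*=\max_{u\le T}|W_u|$ satisfies $\mathbb EW^*\le2\sqrt T\lesssim S$. At most $1+(t+W^*)/c_{\min}$ of these rounds fall outside the budget. Lemma 1 now gives the claim.

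**Unit costs.** Some scouts may leave trial mode early, so we follow a chain of scouts. Start with $m_0=m$. While some $\gamma_{m_k}$-scout $l$ of $m_k$ has $\gamma_l<\gamma_{m_k}/2$, put $m_{k+1}=l$.

Frequencies do not decrease along the chain, so it ends at a type $m'$ with $d_{m'}\ge d_m$. Every $\gamma_{m'}$-scout of $m'$ stays in trial mode through round $t(\gamma_{m'})\le t(2\gamma_m)$. By Lemma 2 and (4), with probability at least $1-\Gamma_1$,

$$\delta_m(t(2\gamma_m))\le D(m,m')+\gamma_{m'}\le\sum_k\gamma_{m_k}\le2\gamma_m.$$

On type $m$, the benchmark earns at most $\max_iF_{im}(n_m)+\sqrt{n_m}$. By Jensen's inequality, the algorithm earns in expectation at least

$$\max_iF_{im}(n_m)-2\,\mathbb E\,\mathrm{err}_m-p_m\,t(2\gamma_m).$$

Apply (7) with $\mathbb E\delta_m\le2\gamma_m+\Gamma_1$, and sum over $m$. ∎

### 5.2 Lower Bounds

We first find separated regions of types in which few workers can be tested quickly. A *scale* is a power of two. Type $m$ has scale $s$ if $s\le n_m<2s$.

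**Lemma 3 (Regions).** Let $\tau,r\in(0,1]$ and $w=r/(32H)$. Let $A$ be a set of types of scale $s$ with $e_m(\tau)\ge r$. There are nonempty sets $A_1,\dots,A_J\subseteq A$ with $p(\bigcup_jA_j)\ge p(A)/2$ whose neighborhoods $U_j=\{l:D(l,A_j)<w\}$ are disjoint and satisfy

$$\sum_{l\in U_j}x_l<K,\qquad\text{where }x_l=\lfloor\tau n_l/(2s)\rfloor.\tag{8}$$

*Proof.* Call $l$ *fast* if $x_l\ge1$. By (3), every $m\in A$ satisfies

$$\sum_{l:\,D(m,l)<r}x_l<K.\tag{9}$$

Order the fast types at random, and independently draw $\rho$ uniformly from $[r/8,r/4]$. Put each type in the cell of the first fast type within distance $\rho$ of it. Unassigned types form one further cell, which contains no fast type.

Call $m\in A$ *padded* if its open ball of radius $w$ lies in its cell. Consider the first fast type $l$ with $D(m,l)<\rho+w$. If none exists, or if $D(m,l)\le\rho-w$, then $m$ is padded.

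Otherwise, suppose $l$ is the $j$-th nearest fast type to $m$. Then $j<K$ by (9). Moreover, $|\rho-D(m,l)|<w$, and $l$ precedes the $j-1$ nearer fast types. For fixed $j$, this has probability at most $16w/(rj)$. Summing over $j$, we see that $m$ is padded with probability at least $1/2$.

Fix an outcome in which the padded types carry at least half of $p(A)$, and group them by cell to form the $A_j$. Each $U_j$ lies in its own cell. That cell either has no fast type or has diameter at most $r/2$. So (9) implies (8). ∎

A worker is *exposed in $U_j$* once it has received more than $s/4$ tasks of a single type in $U_j$.

**Lemma 4 (Few exposures).** Let $0<\beta\le1/48$ and $t_0=\lfloor\beta\tau B\rfloor$. With probability at least $1-|U_j|2^{-s/4}$, the arrivals are such that every assignment of the first $t_0$ tasks exposes at most $96\beta K$ workers in $U_j$.

*Proof.* A type that is not fast has at most $2\beta s\le s/24$ expected arrivals. By (6), it has fewer than $s/4$, except with probability $2^{-s/4}$.

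A fast type has $\tau n_l\le4sx_l$. By (8), the fast types of $U_j$ together have at most $4\beta sK$ expected arrivals. By (6), they have fewer than $\max(24\beta sK,s/4)$, except with probability $2^{-s/4}$.

The number of exposed workers is then an integer smaller than $\max(96\beta K,1)$. ∎

In the instances below, some workers are *talented* in each region. Put

$$h_s(n)=\min(n/s,1/4),\qquad \psi_j(l)=(w-D(l,A_j))_+,\qquad \varphi_{il}=\max\{\psi_j(l):i\text{ is talented in }U_j\},$$

where an empty maximum is zero. Both $\psi_j(l)$ and $\varphi_{il}$ are 1-Lipschitz in $l$.

We use two facts about splitting tasks between workers. First, workers whose curves are bounded by a nondecreasing $f$ earn at most $\sum_{n\le u}f(n)$ from $u$ tasks of one type. Second, for a scale $s\ge8$ and an integer $z\ge s/4$,

$$\sum_{n=1}^u\big[h_s(z+n)-h_s(n)\big]\ge\tfrac18\min(u,s/8).\tag{10}$$

Indeed, all terms are nonnegative, and those with $n\le s/8$ are at least $1/8$.

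**Lemma 5.** There is an absolute constant $C_0$ with the following property. Take regions from Lemma 3 with $r=\tau$, possibly at different scales $s_j$. Suppose that the $U_j$ are disjoint and $\tau s_j\ge C_0\log_2(2M)$. Then every policy has regret $\gtrsim w\tau B\,p(\bigcup_jA_j)$ on some noiseless unit-cost instance with ramp curves. If all scales are equal, the bound improves to $\gtrsim wB\,p(\bigcup_jA_j)$.

*Proof.* In each region, independently choose one talented worker $i_j$ uniformly at random. If all scales equal $s$, put $\eta=1$ and

$$\mu_{il}(n)=\min\{n/s,\ (1+\varphi_{il})/4\}.$$

Otherwise put $\eta=w$ and

$$\mu_{il}(n)=\max_j\ \psi_j(l)\min\{n/s_j,\ (1+\mathbf 1\{i=i_j\})/4\}.$$

In both cases the curves are ramps and satisfy (2). With unit costs, regret is a sum of pathwise nonnegative losses, one for each type.

Fix $m\in A_j$ and write $s=s_j$. On type $m$, ordinary workers have the curve $\eta h_s$. The talented worker has $f(n)=\min\{\eta n/s,(\eta+w)/4\}\ge\eta h_s(n)$. If $u$ tasks go to ordinary workers and $z$ to the talented one, the loss is at least

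$$\sum_{n=1}^u\big[f(z+n)-\eta h_s(n)\big].$$

Suppose $u+z\ge3s/4$. If $z\ge s/4$, apply (10). If $z<s/4$, at least $s/4$ terms have $z+n\ge s/2$, and each of them is at least $w/4$. In either case the loss is at least $\min(\eta u,ws)/64$.

Take $\beta=1/384$. For large $C_0$, (6) and Lemma 4 show that the following hold together with probability at least $1/2$:

- $N_m(B)\ge3s/4$;
- $N_m(t_0)\ge\beta\tau s/4$;
- at most $K/4$ workers can be exposed in $U_j$ by round $t_0$.

Fix such arrivals, the policy's random seed and the talents in the other regions. Consider the reference run in which nobody is talented in $U_j$. Unless $i_j$ is exposed in that run by round $t_0$, the true run agrees with it through round $t_0$.

In the reference run, at most one worker receives more than half of the first $N_m(t_0)$ type-$m$ tasks. Thus, with probability at least $1-1/4-1/K\ge1/4$ over $i_j$, we have $u\ge N_m(t_0)/2$.

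The expected loss on type $m$ is therefore $\gtrsim\min(\eta\tau,w)\,n_m$. Sum over $m$ and use $w\le\tau\le1$. ∎

For general costs, we must also hide how many regions contain talent, although the platform can pool observations across regions. The next lemma does this.

**Lemma 6.** Let $k\ge1$ and $0\le q\le k/(4L^2)$ be integers. There are distributions $\Pi_0,\Pi_1$ on subsets $G\subseteq[k]$ with $\Pi_1(G=\emptyset)=0$ and $\Pi_0(G=\emptyset)\ge L^{-1/2}$, such that $q$ adaptive membership queries distinguish them with advantage at most $2^{-L}$.

*Proof.* If $q=0$, use $G=\emptyset$ and $G=[k]$. Otherwise $k\ge4L^2$.

Let $Y+L$ be binomial with parameters $2L$ and $1/2$. Condition on $Y$ being even for $\Pi_0$ and odd for $\Pi_1$. Let $G$ be a uniformly random subset of size $Y^2$. Then $\Pi_1(G=\emptyset)=0$, and

$$\Pi_0(G=\emptyset)=2\binom{2L}{L}4^{-L}\ge L^{-1/2}.$$

A finite difference of order $2L$ annihilates polynomials of lower degree. So every polynomial in $Y$ of degree below $2L$ has the same mean under both priors.

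We may assume that exactly $q$ distinct elements are queried. By symmetry, the number $Z$ of positive answers is a sufficient statistic, and for $b\le q$,

$$\mathbb E\binom Zb=\frac{\binom qb}{\binom kb}\,\mathbb E\binom{Y^2}b.$$

These moments agree for $b<L$, and they always lie between $0$ and $(qL^2/k)^b\le4^{-b}$. The identity $\mathbb P(Z=z)=\sum_b(-1)^{b-z}\binom bz\mathbb E\binom Zb$ now bounds the total variation distance by $\frac12\sum_{b\ge L}2^b4^{-b}=2^{-L}$. ∎

**Theorem 2.** There is an absolute constant $C$ such that the following hold for all $K,B,p,D$.

(a) If $B\Gamma_1\ge CLS$, every policy has regret $\gtrsim B\Gamma_1/L^3$ on some noiseless unit-cost instance with ramp curves.

(b) If $B\Gamma\ge CL^8S$, every policy has regret $\gtrsim B\Gamma/L^7$ on some noiseless instance with concave piecewise-linear curves and known costs in $\{1/2,1\}$.

**Remark:** Since $\mathcal R,\mathcal R_1\ge0$, Theorems 1 and 2 give, for all parameters,

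$$\boxed{\ \mathcal R+S=\tilde\Theta(B\Gamma+S),\qquad \mathcal R_1+S=\tilde\Theta(B\Gamma_1+S).\ }$$

The reason for (b) is as follows. Hiring cheap workers lengthens the campaign, and the value of the extra rounds depends on the late part of every curve. A type whose own curves are already known may therefore have to choose between a cheap and an expensive worker without knowing which is right. Switching later discards experience.

*Proof of (a).* Types with $\gamma_mn_m<8C_0L$ contribute at most

$$\sum_m\min(n_m,8C_0L)\le\sqrt{8C_0L}\,S\le B\Gamma_1/2$$

to $B\Gamma_1=\sum_m\gamma_mn_m$. The other types have $\gamma_m\ge1/B$. They fall into $O(L^2)$ classes, each with a common scale $s$ and with $2\tau\le\gamma_m<4\tau$ for a common $\tau$.

One class $A$ has $\tau p(A)\gtrsim\Gamma_1/L^2$. It satisfies $\tau s\ge C_0L$, and $e_m(\tau)\ge\tau$ by (4). Apply Lemma 3 with $r=\tau$, and then the equal-scale case of Lemma 5. Since $w\gtrsim\tau/L$, the claim follows.

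*Proof of (b).* Put $\tau=\Gamma/2$ and take $C$ large. The hypothesis gives $\tau\ge B^{-1/2}$ and $B\ge CL^8$.

**Step 1: Two classes of types.** For any $x$, the types with $n_m<x$ have total frequency at most $\sqrt x\,S/B$.

By (4), $\bar e(\tau)\ge\tau$. Discard the types with $n_m<8L$ or $e_m(\tau)<\tau/4$. This removes at most $\tau/2$ from $\bar e(\tau)$. Group the rest by scale and by the dyadic range $[r,2r)$ containing $e_m(\tau)$. There are $O(L^2)$ groups, so one group $A$, of scale $s\ge4L$, has $r\,p(A)\gtrsim\tau/L^2$. Lemma 3 gives regions with

$$w\,p\Big(\bigcup_jA_j\Big)\gtrsim\tau/L^3.\tag{11}$$

The types with $n_m<64L/\tau$ have total frequency at most $1/2$. So there is a scale $s'\ge32L/\tau$ whose set of types $Q$ has $p(Q)\gtrsim1/L$. The sets $A$ and $Q$ may overlap.

**Step 2: The instances.** Form $k=\lfloor K/2\rfloor$ pairs, each with a *cheap* worker of cost $1/2$ and an *expensive* worker of cost $1$. A leftover worker is cheap and never talented. In region $j$, both members of each pair in a set $G_j\subseteq[k]$ are talented. For a constant $a\in[0,3/8]$ chosen below, let

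$$\mu_{il}(n)=a\,\mathbf 1\{i\text{ is expensive}\}+\tfrac12h_{s'}(n)+\tfrac12\min\{n/s,\ (1+\varphi_{il})/4\}.$$

These curves are concave and nondecreasing, take values in $[0,1]$, and satisfy (2).

Let $\mu_l^*\le3/8$ be the best cheap worker's curve on type $l$, and let $F_l^*$ be its cumulative sum. For fixed sets $G_j$, define

$$\Phi(T)=\mathbb E\sum_lF_l^*(N_l(T)),\qquad \theta=\frac{\Phi(2B)-\Phi(B)}B.$$

The increments $\Phi(T+1)-\Phi(T)=\sum_lp_l\,\mathbb E\mu_l^*(N_l(T)+1)$ are nondecreasing, so $\Phi$ is convex. The same formula shows that

$$\theta=\theta_0+\sum_jv_j\mathbf 1\{G_j\ne\emptyset\}\le3/8,$$

where $\theta_0,v_j\ge0$ depend neither on $a$ nor on the sets $G_j$.

For $m\in A_j$, talent adds $w/8$ from task $s/2$ onward. Chebyshev's inequality gives $\mathbb P(N_m(B)\ge s/2)\ge1/2$. Hence $v_j\ge w\,p(A_j)/16$. By (11), $v=\sum_jv_j\gtrsim\tau/L^3$. Set

$$\kappa=L^{-1/2},\qquad \Delta=v\kappa/4,\qquad a=\theta_0+v-\Delta.$$

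**Step 3: A regret decomposition.** The benchmark can use the best cheap workers for $2B$ rounds, or the best expensive workers for $B$ rounds. Thus $R^*(B)\ge\Phi(B)+B\max(\theta,a)$.

Suppose a policy completes $x$ tasks with cheap workers and $y$ with expensive workers. Then $x/2+y\le B$, and $T=x+y$ lies in $[B,2B]$. For $m\in Q$, let $x_m,y_m$ be the corresponding counts on type $m$, and put

$$\sigma_m=\frac12\Big[\sum_{n\le x_m+y_m}h_{s'}(n)-\sum_{n\le x_m}h_{s'}(n)-\sum_{n\le y_m}h_{s'}(n)\Big]\ge0.$$

Apply the first splitting fact to each of the two ramps. The policy's reward is at most

$$ay+\sum_lF_l^*(N_l(T))-\sum_{m\in Q}\sigma_m.$$

For each fixed $T$, changing one arrival changes $\sum_lF_l^*(N_l(T))$ by at most one. By McDiarmid's inequality and a union bound, its largest deviation from $\Phi(T)$ over $T\le2B$ has mean $O(\sqrt{BL})$. Convexity and $T-B\le x/2$ give $\Phi(T)\le\Phi(B)+\theta x/2$. Using $B\ge x/2+y$, we obtain

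$$\text{Regret}\ge\mathbb E\Lambda-O(\sqrt{BL}),\qquad \Lambda=(a-\theta)_+\frac x2+(\theta-a)_+\,y+\sum_{m\in Q}\sigma_m\ge0.\tag{12}$$

**Step 4: The cost of early mistakes.** Let $\beta=1/(1152L^2)$, $t_0=\lfloor\beta\tau B\rfloor$ and $q=\lfloor96\beta K\rfloor$. Since $k\ge K/3$, we have $q\le k/(4L^2)$. Let $\mathcal G$ be the event that the arrivals satisfy all of the following:

- at most $q$ workers can be exposed in each $U_j$ by round $t_0$;
- every $m\in Q$ has $N_m(B)\ge3s'/4$ and $N_m(t_0)\le\tau s'$;
- $\sum_{m\in Q}N_m(t_0)\ge p(Q)t_0/2$.

We have $s\ge4L$ and $\tau s'\ge32L$. Also $p(Q)t_0\gtrsim\tau B/L^3$, so $p(Q)t_0\ge8L$ for large $C$. Lemma 4 and (6) give $\mathbb P(\mathcal G^c)\le4M2^{-L}\le2/B$.

Suppose $|\theta-a|\ge\Delta$. Call expensive workers *wrong* if $\theta>a$, and cheap workers wrong otherwise. Each wrong assignment adds at least $\Delta/2$ to $\Lambda$.

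On $\mathcal G$, consider $m\in Q$ with $u$ wrong assignments and $z$ others. If $z\ge s'/4$, then (10) gives $\sigma_m\ge\min(u,s'/8)/16$. If $z<s'/4$, then $u\ge s'/2$. In either case, type $m$ contributes $\gtrsim\min(u,\Delta s')$ to $\Lambda$.

If $u^0$ of its wrong assignments occur by round $t_0$, then $u^0\le\min(u,\tau s')$. Its contribution is therefore $\gtrsim u^0\min(1,\Delta/\tau)$. So whenever at least half of the tasks from $Q$ in the first $t_0$ rounds go to wrong workers,

$$\Lambda\gtrsim p(Q)\,t_0\min(1,\Delta/\tau)\gtrsim\frac1L\cdot\frac{\tau B}{L^2}\cdot\frac{\kappa}{L^3}.\tag{13}$$

**Step 5: Early mistakes cannot be avoided.** Under $\mathbb P_b$, for $b\in\{0,1\}$, draw the sets $G_j$ independently from the prior $\Pi_b$ of Lemma 6. Put

$$\xi=\sum_j\frac{v_j}{v}\mathbf 1\{G_j=\emptyset\}\in[0,1],\qquad\text{so that}\qquad \theta-a=\Delta-v\xi.$$

Under $\mathbb P_1$ we have $\xi=0$, so expensive workers are wrong by $\Delta$. Under $\mathbb P_0$ we have $\mathbb E\xi\ge\kappa$, so $\mathbb P_0(\xi\ge\kappa/2)\ge\kappa/2$. On that event, cheap workers are wrong by at least $\Delta$.

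Let $\mathcal E$ be the event that expensive workers receive at least half of the tasks from $Q$ in the first $t_0$ rounds. A worker's rewards in $U_j$ do not depend on $G_j$ until that worker is exposed. Given arrivals in $\mathcal G$, these rounds can therefore be simulated with at most $q$ membership queries to each $G_j$. Replacing the priors one region at a time, Lemma 6 gives

$$|\mathbb P_1(\mathcal E\cap\mathcal G)-\mathbb P_0(\mathcal E\cap\mathcal G)|\le M2^{-L}\le1/B.$$

Consequently,

$$\mathbb P_1(\mathcal E\cap\mathcal G)+\mathbb P_0\big(\mathcal E^c\cap\mathcal G\cap\{\xi\ge\kappa/2\}\big)\ge\frac\kappa2-\frac3B\ge\frac\kappa4.$$

Inequality (13) holds on both of these events. Under one of the two priors, it follows that $\mathbb E\Lambda\gtrsim\kappa^2\tau B/L^6=\tau B/L^7$.

Finally, $\sqrt{BL}\le\sqrt L\,S\le B\Gamma/(CL^{7})$. For large $C$, the error term in (12) is absorbed. Some instance in the support of that prior then has regret $\gtrsim B\Gamma/L^7$. ∎

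### 5.3 When Sublinear Regret Is Possible

**Theorem 3.** Fix $K$ and $c_{\min}$. Consider a sequence of triples $(B,p,D)$ with $M\log(2M)=o(B)$. The following are equivalent.

(i) $\mathcal R=o(B)$.

(ii) Worst-case regret $o(B)$ is achievable on noiseless unit-cost instances with ramp curves.

(iii) For every $\epsilon\in(0,1)$,

$$p\big(\{m:\text{ some }l\text{ has }D(m,l)\le\epsilon\text{ and }p_l\ge p_m/\epsilon\}\big)\to1.$$

*Proof.* If $m$ has such a neighbor and $\epsilon\le1/K$, then $e_m(K\epsilon)\le\epsilon$, so $\gamma_m\le(K+1)\epsilon$. Conversely, $\gamma_m\le\epsilon<1$ gives $e_m(\epsilon)\le\epsilon$, and (3) supplies such a neighbor. Hence (iii) is equivalent to $\Gamma_1\to0$.

If $\Gamma_1\to0$, then $\Gamma\to0$ by (5). Since $S\le\sqrt{MB}=o(B)$, Theorem 1 gives (i). Clearly (i) implies (ii).

Suppose now that $\Gamma_1\ge4\tau$ along a subsequence, for a constant $\tau>0$. The types with $\gamma_m\ge2\tau$ have total frequency at least $2\tau$. Remove those with $\tau n_m<2C_0\log_2(2M)$, whose total frequency tends to zero. The remaining set $A$ eventually has $p(A)\ge\tau$, and $e_m(\tau)\ge\tau$ on it by (4).

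By (3), any $m,l\in A$ with $p_l\ge Kp_m/\tau$ satisfy $D(m,l)\ge\tau$. Let $g=\lceil\log_2(K/\tau)\rceil+1$. Group the types of $A$ by $\log_2s$ modulo $g$, where $s$ is their scale, and keep the group of largest frequency. Within it, types of different scales are at distance at least $\tau$.

Apply Lemma 3 with $r=\tau$ to each retained scale. All resulting neighborhoods are disjoint, because $2w<\tau$. Lemma 5 gives regret $\gtrsim w\tau^2B/g=\Omega(B)$ on noiseless unit-cost ramps. So (ii) fails. ∎

## 6 Examples

In place of experiments, we evaluate the formulas in three cases. Let $\bar p$ be the largest number with $\sum_l\lfloor p_l/\bar p\rfloor\ge K$. Under full sharing,

$$e_m(\tau)=\mathbf 1\{\tau<p_m/\bar p\},\qquad \gamma_m=\min(1,p_m/\bar p).$$

For every other metric, these expressions are lower bounds.

### 6.1 Equal Frequencies or No Sharing

In either case, $e_m(\tau)=1$ for all $\tau<1$. Thus $\Gamma=\Gamma_1=1$, and regret is linear in the regime of Theorem 3. Similarity and unequal frequencies are both needed for learning.

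### 6.2 The Number of Types

For $M\ge4K$, the minimum over $p$ and $D$ of either $\Gamma$ or $\Gamma_1$ is $\Theta(\sqrt{K/M})$.

For the lower bound, let $P$ be the total frequency of the types with $p_m\ge\bar p$. Then $P\ge K\bar p$. Cauchy–Schwarz gives

$$\Gamma_1\ge P+\frac{(1-P)^2}{M\bar p}\ge P+\frac{(1-P)^2K}{MP}\ge\sqrt{K/M}.$$

The last step is immediate for $P\ge1/2$ and follows from the AM–GM inequality otherwise.

For the upper bound, use full sharing, give one type frequency $\sqrt{K/M}$, and make the others equally frequent. The choice $\tau=\sqrt{K/M}$ shows that $\Gamma\le2\sqrt{K/M}$.

### 6.3 Zipf Frequencies

Let $p_m\propto m^{-\alpha}$ with $0<\alpha<1$, under full sharing and with $M\ge2K$. Constants here may depend on $\alpha$.

Clearly $\bar p\ge p_K$. Writing $\bar p=p_1x^{-\alpha}$, we have $K\le\sum_{l\le x}(x/l)^\alpha\le x/(1-\alpha)$. Hence $\bar p\asymp p_K$ and $\gamma_m\asymp\min\{1,(K/m)^\alpha\}$. The first $x$ types have total frequency of order $(x/M)^{1-\alpha}$. Therefore

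$$\Gamma\asymp\min_{K\le x\le M}\Big\{\Big(\frac Kx\Big)^\alpha+\Big(\frac xM\Big)^{1-\alpha}\Big\}\asymp\Big(\frac KM\Big)^{\alpha(1-\alpha)},\qquad \Gamma_1\asymp\Big(\frac KM\Big)^{\min(\alpha,1-\alpha)},$$

with an extra factor $\log(M/K)$ in $\Gamma_1$ when $\alpha=1/2$.

For fixed $K$, $\alpha=1/2$ and $M=\lfloor B^{1/3}\rfloor$, we have $S\le B^{2/3}$. Theorems 1 and 2 give

$$\mathcal R_1=\tilde\Theta(B^{5/6}),\qquad \mathcal R=\tilde\Theta(B^{11/12}).$$

Two known cost levels, a factor of two apart, already force the larger exponent.

## 7 Conclusion

We determined how the minimax regret of budgeted recruitment depends on the number, frequencies and similarity of task types, up to logarithmic factors and the sampling term $S$. Frequent types can make arbitrary nondecreasing curves learnable for their rarer neighbors. With unequal costs, the shared budget passes uncertainty about a few types on to the others.

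The results assume that $p$ and $D$ are known and that no bound on convergence times is given. Three questions remain open: the sharp rate below the level $S$, adaptation to unknown frequencies, and the improvement available from a known short convergence time.
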